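# The Price of Adaptive Allocation for Learning Multiple Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem, due to Talebi and Maillard, of sharing $n$ samples among $K$ unknown Markov chains so as to minimize the largest estimation error. An oracle that knows how noisy each chain is achieves a loss of order $\Lambda/n$, where $\Lambda$ is the total Gini index. The existing algorithm is guaranteed to match this only beyond a large cut-off budget. We determine the minimax loss at every budget, up to logarithmic factors, in terms of the Gini indices, the pseudo-spectral gap $\gamma$ and the smallest stationary probability $\underline\pi$. Over a wide range of budgets, no algorithm beats the geometric mean of the oracle loss and the round-robin loss, and slow mixing can cancel the benefit of adaptivity altogether. The known cut-off, of order $K/(\gamma\underline\pi)^2$, can be lowered to $K\min\{1/\gamma,S\}/\underline\pi$ for chains on $S$ states, and in general no further. For reversible chains, our algorithm needs no cut-off.

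## 1 Introduction

A learner faces $K$ unknown ergodic Markov chains on $S$ states. In each of $n$ rounds she advances one chain and observes its state. She then estimates all transition matrices and is judged by the worst estimate.

Talebi and Maillard [1] introduced this problem. They measured the difficulty of chain $k$ by the sum $g_k$ of the Gini indices of its rows. Sampling in proportion to $g_k$ leads to the benchmark loss $\Lambda/n$, where $\Lambda=\sum_k g_k$. Their algorithm BA-MC has loss of order $KS^2/n$ at every budget, up to logarithmic factors. Once

$$n\ge n_{\rm cutoff}\approx K/(\gamma\underline\pi)^2,$$

its loss is at most $2\beta\Lambda/n$ plus a *pseudo-excess loss* of order $n^{-3/2}$, where $\beta$ is a logarithmic confidence term. They ask whether the pseudo-excess loss can be improved or bounded from below.

The cut-off is long enough for every state to be visited many times. However, the loss weights states by their observed frequencies, so the oracle needs no cut-off. We ask what a learner who does not know $(g_k)_k$ can achieve. The obstacle comes from states observed only once. Such a state contributes to the loss, yet its single transition does not show whether its row is deterministic or noisy.

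### 1.1 Related Work

Adaptive allocation was studied for means in [2, 3] and for discrete distributions in [4]. Lower bounds for independent samples appear in [4, 5]. These concern the regret against an oracle, which is a lower-order term at large budgets. In our lower bound, the ratio of the learner's loss to the oracle's can be a power of $S$.

For a single chain, Hao et al. [6] treat stationary-weighted losses, and [7, 8] treat the worst row. Guarantees without mixing assumptions are known for a visit-weighted Hellinger loss [9] and for the Rényi divergence rate [10]. These works involve no allocation. The closest result to ours remains Theorem 2 of [1], and we know of no earlier lower bound on its cut-off or on its pseudo-excess loss.

Several of our tools come from distribution testing. Collision statistics are used in [11, 12], and Kong and Valiant [13] show that a noise level can be estimated before a model can be learned. One of our constructions adapts the moment-matching method for support-size estimation [14, 15].

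### 1.2 Overview and Contributions

(i) We prove a lower bound for all allocation rules and all estimators (Theorem 1). It identifies a term $\Psi_n$ that the learner pays and the oracle does not.

(ii) We give an algorithm, CA-MC, that matches this bound up to logarithmic factors without prior knowledge of the chains (Theorem 2). This determines the optimal cut-off (Corollary 1).

(iii) We show that $\Psi_n$ disappears for reversible chains (Theorem 3).

All proofs are in the appendices.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

Let $P$ be an ergodic chain on a set $\mathcal S$ of size $S\ge2$, with stationary distribution $\pi$ and time reversal $P^\star$. Its pseudo-spectral gap [16] is
$$\gamma_{\rm ps}(P)=\max_{j\ge1}\ \mathrm{gap}\big((P^\star)^jP^j\big)/j .$$
The Gini index of a state $x$ is $G(x)=1-\|P(x,\cdot)\|_2^2$. It is the probability that two independent successors of $x$ differ. We set $g=\sum_xG(x)$ and $H=\sum_x1/\pi(x)$. A subscript $k$ refers to chain $k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

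### 2.2 Model and Problem Statement

We use the model of [1]. The chains are independent, have arbitrary initial distributions, and move only when sampled. An algorithm takes $T_k\ge1$ observations of chain $k$, with $\sum_kT_k=n$, and returns estimates $\widehat P_k$. Throughout, $n\ge4K$.

Let $\mathcal M$ be the class of instances satisfying
$$\sum_kg_k\le\Lambda,\qquad \max_kg_k\le\Gamma,\qquad \min_k\gamma_{\rm ps}(P_k)\ge\gamma,\qquad \min_{k,x}\pi_k(x)\ge\underline\pi .$$
From now on $\Lambda$ is thus an upper bound on the total Gini index. We write
$$\bar g=\Lambda/K,\qquad \tau=\min\{1/\gamma,S\},$$
and assume $1\le\bar g\le\Gamma\le\min\{\Lambda,S\}$. Only the first of these inequalities is a restriction.

### 2.3 Performance Measures

Let $\hat\pi_k(x)$ be the fraction of observations of chain $k$ that equal $x$. The loss is
$$L_n=\max_kL_{k,n},\qquad L_{k,n}=\sum_x\hat\pi_k(x)\,\|P_k(x,\cdot)-\widehat P_k(x,\cdot)\|_2^2 .$$
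For $\delta\in(0,1)$, the minimax loss $L_n^\star(\delta)$ is the infimum of all $\varepsilon$ for which some algorithm satisfies $\mathbb P(L_n\ge\varepsilon)\le\delta$ on every instance in $\mathcal M$. We put
$$\iota=\log\frac{nK}{\delta\underline\pi},$$
and let $\widetilde O$ and $\widetilde\Theta$ hide powers of $\iota$.

### 2.4 Static Allocation

By Lemma 1(a) below, empirical estimates satisfy $T_kL_{k,n}\lesssim\iota(g_k+\iota)$ for all $k$, with probability at least $1-\delta$. Round robin therefore has loss $\widetilde O(K\Gamma/n)$. An oracle that takes $T_k\gtrsim n(g_k/\Lambda+1/K)$ has loss $\widetilde O(\Lambda/n)$. Both bounds hold at every budget.

## 3 The CA-MC Algorithm

CA-MC (Collision Allocation for Markov Chains) uses three statistics of the observations $X_1,\dots,X_t$ of a chain. Let $N_x(t)=\#\{s<t:X_s=x\}$ be the number of observed departures from $x$.

- $D(t)$ is the number of states with $N_x(t)\ge2$ whose first two successors differ.
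- $F(t)$ is the number of states with $N_x(t)=1$.
- $B(t)$ is the number of times $1<s<t$ such that $X_s$ occurs only once in $X_1,\dots,X_t$ and $X_{s-1}\ne X_{s+1}$.

The statistic $D$ measures the noise detected so far, and $F$ bounds the noise that may remain hidden. The statistic $B$ serves reversible chains, in which a predecessor can stand in for a second successor.

Let $\mathcal Z=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, and set
$$Q=\Big\lfloor\frac n{12|\mathcal Z|}\Big\rfloor,\qquad Q'=\frac{Q}{2\log(2/\delta)}.$$
Each $z\in\mathcal Z$ gives three tests. A chain with $t$ observations so far fails

- the test $(D,z)$ if $t<zD(t)$;
- the test $(B,z)$ if $t<zB(t)$;
- the test $(F,z)$ if $F(t)\ge z$ and $t<Q'$.

**Algorithm 1 (CA-MC).** *Input:* $n$ and $\delta$.

1. Sample every chain $\lfloor n/(4K)\rfloor$ times.
2. While some chain fails a test that has been charged fewer than $Q$ times, sample that chain once and charge that test once.
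3. Give the remaining budget to chain 1.
4. Return the empirical transition frequencies, with an arbitrary distribution in each row that has no observed departure.

Steps 1 and 2 use at most $n/2$ samples. Step 3 concentrates the remainder because a few further samples could take a chain into new states and increase its loss. We do not smooth the estimates, since smoothing creates error on deterministic rows.

## 4 Performance Bounds

Define
$$\Psi_n=\min\left\{\frac{K\Gamma}{n},\ \ \frac{\sqrt{K\Gamma(\Lambda+K\tau)}}{n},\ \ \frac{K(\Lambda+K\tau)}{\underline\pi\,n^2}\right\}.$$

**Theorem 1 (Lower Bound).** *There are universal constants $c,C>0$ such that the following holds. Suppose that $\bar g\ge C\log^2S$, $\gamma\le c$ and $\underline\pi\le c/S$. Then, for all $n\ge4K$ and $\delta\le c/\tau$,*
$$L_n^\star(\delta)\ \ge\ \frac{c}{\log^2S}\,\min\Big\{1,\ \frac\Lambda n+\Psi_n\Big\}.$$
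*If $n\le K/\underline\pi$, it suffices that $\delta\le c$.*

The hard chains consist of a hub and rarely entered corridors. A corridor is either noisy or deterministic with unknown wiring, and one passage cannot tell the two apart. The learner must find the one noisy chain among $K-1$ decoys. We hinder her in three ways:

- Long corridors create much loss before any corridor is entered twice.
- A few noisy corridors in each decoy imitate the collisions of the noisy chain.
- Corridors that usually loop have large stationary mass, yet some are traversed only once.

**Theorem 2 (CA-MC, Generic Performance).** *On every instance in $\mathcal M$ and for every $n\ge4K$, with probability at least $1-\delta$, CA-MC satisfies*
$$L_n\ \lesssim\ \iota^3\,\frac\Lambda n+\iota^4\min\Big\{\Psi_n,\ \frac{K\sum_kH_k}{n^2}\Big\}.$$

Under the hypotheses of Theorem 1, we conclude that
$$L_n^\star(\delta)=\widetilde\Theta\big(\min\{1,\ \Lambda/n+\Psi_n\}\big).$$

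**Corollary 1 (Optimal Cut-off).** *Let $n^\star=(K/\underline\pi)(1+\tau/\bar g)$. For $n\ge n^\star$, CA-MC has loss $\widetilde O(\Lambda/n)$ with probability at least $1-\delta$. Under the hypotheses of Theorem 1, if $1\le n^\star/n\le\sqrt{\Gamma/\bar g}$, then*
$$L_n^\star(\delta)\ge\frac c{\log^2S}\cdot\frac{n^\star}{n}\cdot\frac\Lambda n .$$

*Proof.* The third term of $\Psi_n$ equals $(n^\star/n)(\Lambda/n)$, and the other two are at least $\sqrt{\Gamma/\bar g}\,\Lambda/n$. In the stated range, the third term is at most $\Gamma\underline\pi\le1$. ∎

Thus $n^\star$ is the right cut-off unless $\Gamma/\bar g$ is polylogarithmic, in which case round robin already matches the oracle. We always have $n^\star\le2K\tau/\underline\pi$, with equality up to logarithmic factors when $\bar g\asymp\log^2S$.

**Theorem 3 (CA-MC, Reversible Chains).** *On every instance in $\mathcal M$ whose chains are reversible, and for every $n\ge4K$, CA-MC satisfies $L_n\lesssim\iota^3\Lambda/n$ with probability at least $1-\delta$.*

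**Various regimes.** Assume the hypotheses of Theorem 1, and suppose that the chains mix fast, with $\tau\le\bar g$. For $\sqrt{K\Gamma\Lambda}\le n\le(K/\underline\pi)\sqrt{\bar g/\Gamma}$,
$$L_n^\star(\delta)=\widetilde\Theta\left(\sqrt{\frac\Lambda n\cdot\frac{K\Gamma}n}\right).$$
This is the geometric mean of the oracle and round-robin losses. At larger budgets the minimax loss decays as $n^{-2}$, until it meets $\Lambda/n$ at $n^\star$.

**The effect of mixing.** Beyond $n_{\rm cutoff}$, the bound of [1] does not involve mixing. At smaller budgets the optimal loss does. Take $K=\Gamma=S$, $\Lambda=CS\log^2S$, $\underline\pi=S^{-3}$ and $S^2\le n\le S^{7/2}$. Up to logarithmic factors, the losses are as follows.

| Setting | Loss |
|---|---|
| Oracle | $S/n$ |
| CA-MC on reversible chains | $S/n$ |
| Minimax, constant $\gamma$ | $S^{3/2}/n$ |
| Minimax, $1/S\le\gamma\le c$ | $S^{3/2}/(n\sqrt\gamma)$ |
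| Minimax, $\gamma\le1/S$ | $S^2/n$ |
| Round robin | $S^2/n$ |

**More on the pseudo-excess loss.** Suppose that $\Psi_n\le1$ and that $\Psi_n$ exceeds a large constant times $\beta\log^2(S)\Lambda/n$. Theorem 1 then bounds the pseudo-excess loss $L_n-2\beta\Lambda/n$ of every algorithm from below, on some instance, by order $\Psi_n/\log^2S$. These budgets lie below $n_{\rm cutoff}$, so there is no conflict with [1].

## 5 Conclusion

We determined, up to logarithmic factors, the cost of not knowing the Gini indices, and the budget at which this cost vanishes. The cost depends on mixing for general chains and is absent for reversible ones.

Our upper bounds carry powers of $\log n$, where those of [1] carry powers of $\log\log n$. They therefore do not settle the decay of the pseudo-excess loss on a fixed instance as $n\to\infty$. We also leave open the minimax loss for stationary initial distributions, for $\bar g$ below $\log^2S$, and for constant $\delta$ when $n>K/\underline\pi$.

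## References

[1] M. S. Talebi and O.-A. Maillard. Learning multiple Markov chains via adaptive allocation. *NeurIPS*, 2019.

[2] A. Antos, V. Grover, and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 2010.

[3] A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*, 2011.

[4] S. Shekhar, T. Javidi, and M. Ghavamzadeh. Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406.

[5] A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. *NeurIPS*, 2023.

[6] Y. Hao, A. Orlitsky, and V. Pichapati. On learning Markov chains. *NeurIPS*, 2018.

[7] G. Wolfer and A. Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. *Bernoulli*, 2021.

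[8] S. O. Chan, Q. Ding, and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. *ALT*, 2021.

[9] M. Sart. Estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.*, 2014.

[10] E. Bensimon, A. Kontorovich, and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428.

[11] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.

[12] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

[13] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[14] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

[15] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

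[16] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 2015.

[17] P. Billingsley. Statistical methods in Markov chains. *Annals of Mathematical Statistics*, 1961.

[18] P. J. Fitzsimmons and J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 1999.

## A Concentration Inequalities

We fix one chain and omit its index. An inequality holds *w.h.p.* if, for each fixed $\zeta$, it holds with probability at least $1-e^{-\zeta\iota}$, with an implied constant that depends only on $\zeta$. Since $S\le1/\underline\pi$, this permits union bounds over chains, states and times $t\le n$.

Let $L(t)$ be the loss of the empirical estimate after $t$ observations, and put
$$U(t)=\sum_xG(x)\,\mathbb I\{N_x(t)\ge1\},\qquad U_2(t)=\sum_xG(x)\,\mathbb I\{N_x(t)\ge2\}.$$

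**Lemma 1.** *W.h.p., for all $t\le n$:*

*(a) $tL(t)\lesssim\iota\,(U(t)+\iota)$.*

*(b) $U_2(t)\lesssim D(t)+\iota$ and $D(t)\lesssim g+\iota$.*

*(c) $U(t)\lesssim D(t)+B(t)+\iota$. If the chain is reversible, then also $B(t)\lesssim g+\iota$.*

*Proof.* As in [17], give each state $x$ an independent stack $Y_{x,1},Y_{x,2},\dots$ of draws from $P(x,\cdot)$, used at successive departures. Reveal the whole stack of a state when that state is first discovered. The next new state, and the state from which it is entered, are determined by $X_1$ and the stacks already revealed. Its own stack is independent of these.

Suppose that $\varphi_x$ is determined once the stack of $x$ is revealed, and that $e^{\varphi_x}$ has mean at most 1 given the earlier stacks. The maximal inequality for nonnegative supermartingales gives, w.h.p.,
$$\sum_{x:N_x(t)\ge1}\varphi_x\lesssim\iota\quad\text{for all }t.\tag{1}$$

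(a) Fix $x$. With $e_y$ the coordinate vectors, let
$$M_j=\sum_{i\le j}\big(e_{Y_{x,i}}-P(x,\cdot)\big),\qquad W_N=\max_{j\le N}\|M_j\|_2^2/N .$$
Let $(Y'_i)$ be an independent copy of the stack. Doob's inequality, symmetrization and Khintchine's inequality give, for integers $q\ge1$,
$$\mathbb EW_N^q\le4\,(2q-1)!!\ \mathbb E\Big(\frac2N\sum_{i\le N}\mathbb I\{Y_{x,i}\ne Y_i'\}\Big)^q\le4\cdot4^q\,q!\,G(x).$$
Hence $\mathbb Ee^{W_N/8}\le1+4G(x)$.

Put $Z_x=\max_{j\le n}\|M_j\|_2^2/j$ and $r=\lfloor\log_2n\rfloor+1$. Then $Z_x\le2\sum_{i=1}^rW_{2^i}$, so convexity gives $\mathbb Ee^{Z_x/(16r)}\le e^{4G(x)}$. Moreover,
$$tL(t)\le2+\sum_{x:N_x(t)\ge1}Z_x,$$
where the 2 accounts for the last observation. Apply (1) with $\varphi_x=Z_x/(16r)-4G(x)$.

(b) With $p_x=\max_yP(x,y)$, we have $1-p_x\le G(x)\le2(1-p_x)$. At the second departure from $x$, the successor thus differs from the first one with conditional probability at least $G(x)/2$. A Bernoulli variable $\xi$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. So $\exp(U_2(t)/4-D(t))$ is a supermartingale in $t$, which proves the first claim.

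For the second claim, $D(t)\le\sum_x\mathbb I\{Y_{x,1}\ne Y_{x,2}\}$. This sum has independent terms and mean $g$, so Chernoff's bound applies.

(c) Suppose that $x\ne X_1$ is first entered from $y$. Let $A_x$ be the event that $Y_{x,1}\ne y$ and $Y_{x,2}\ne Y_{x,1}$. Its conditional probability is
$$\sum_{y'\ne y}P(x,y')(1-P(x,y')).$$
This sum is at least the omitted term $P(x,y)(1-P(x,y))$, so it is at least $G(x)/2$. If $x\notin\{X_1,X_t\}$, $N_x(t)\ge1$ and $A_x$ holds, then $x$ is counted in $D(t)$ or in $B(t)$. The first claim follows from (1), with $\varphi_x=G(x)/4-\mathbb I\{A_x\}$ and $\varphi_{X_1}=0$.

Now let $f(x)$ be a most likely successor of $x$. Let $B^\pm(t)$ count the times $1<s<t$ such that $X_s$ occurs only once and $X_{s\pm1}\ne f(X_s)$. Then $B\le B^++B^-$. Also $B^+(t)\le\sum_x\mathbb I\{Y_{x,1}\ne f(x)\}\lesssim g+\iota$ w.h.p.

For a stationary reversible chain and fixed $t$, the variables $B^-(t)$ and $B^+(t)$ have the same law. Any other initial distribution increases probabilities by a factor of at most $1/\underline\pi\le e^\iota$. A union bound over $t$ completes the proof. ∎

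The next lemma bounds the noise of all visited states by the noise that has been detected.

**Lemma 2 (Birthday Inequality).** *Let $h(t)=D(t)+\iota^3/\gamma$. W.h.p., for all $t\le n$,*
$$U(t)\lesssim D(t)+\iota+\min\Big\{\sqrt{g\,h(t)},\ \frac{h(t)}{t\underline\pi}\Big\}.$$

*Proof.* If $j$ attains the maximum defining $\gamma_{\rm ps}$, then $P^j$ has squared norm $1-j\gamma_{\rm ps}$ on the mean-zero functions in $L^2(\pi)$. Hence $P^s$ has norm at most $e^{-(\gamma s-1)/2}$ there. For $b=\lceil(1+2\log(2/\underline\pi))/\gamma\rceil\lesssim\iota/\gamma$, it follows that
$$\tfrac12\pi(y)\le P^b(x,y)\le\tfrac32\pi(y)\quad\text{for all }x,y.\tag{2}$$

Fix $t$. If $t\le6b$, the claim follows from $U(t)\le\min\{g,t,1/\underline\pi\}$. Otherwise let $J=\lfloor(t-1)/(6b)\rfloor$, so that $Jb\asymp t$. Divide the first $6bJ$ times into two halves, each made of $J$ blocks of length $3b$.

Let $q_x$ be the probability that the stationary chain visits $x$ in $b$ consecutive times, and let $r_x=\min\{1,Jq_x\}$. By (2), given the history up to the first time of a block, its middle third visits $x$ with probability at least $q_x/2$. Let $\mathcal R=\{x:Jq_x\le A\iota\}$, with $A$ a large constant. W.h.p., every state outside $\mathcal R$ is visited in both halves, and hence contributes to $U_2(t)$. We may assume $\mathcal R\ne\emptyset$.

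*Step 1: Fluctuations.* Put
$$\kappa=\max_y\mathbb E_y\big|\mathcal R\cap\{X_1,\dots,X_{3b}\}\big|.$$
Let $m_x$ be the expected number of visits to $x$ in $b$ consecutive times, starting from $x$. Then $b\pi(x)\le q_xm_x$, so $m_x\gtrsim t\underline\pi/\iota$ on $\mathcal R$. Counting visits in the first $4b$ times gives
$$\sum_x\mathbb P_y(x\text{ is visited by time }3b)\,m_x\le4b .$$
Together with $\kappa\le3b$, this yields
$$\kappa\lesssim b\min\{1,\ \iota/(t\underline\pi)\}.\tag{3}$$

Consider a sum $\Delta=\sum_sd_s$ over at most $3b$ consecutive times. Suppose that the $d_s\in[0,1]$ are adapted, vanish unless $X_s\in\mathcal R$, and are nonzero at most once for each state. Given the history at time $s$, the mean of $\sum_{s'\ge s}d_{s'}$ is at most $\kappa$. As in Kac's moment formula [18], the bound $\Delta^q\le q!\sum_{s_1\le\dots\le s_q}d_{s_1}\cdots d_{s_q}$ then gives $\mathbb E\Delta^q\le q!\,\kappa^{q-1}\mathbb E\Delta$. Therefore
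$$\mathbb Ee^{\Delta/(2\kappa)}\le e^{\mathbb E\Delta/\kappa},\qquad \mathbb Ee^{-\Delta/(2\kappa)}\le e^{-\mathbb E\Delta/(4\kappa)} .$$
The same holds conditionally on any earlier history. For an adapted sequence of such sums $\Delta_j$, with conditional means $\bar\Delta_j$, we obtain w.h.p.
$$\sum_j\Delta_j\lesssim\sum_j\bar\Delta_j+\kappa\iota,\qquad \sum_j\bar\Delta_j\lesssim\sum_j\Delta_j+\kappa\iota.\tag{4}$$
Write $E=U_2(t)+\kappa\iota$.

*Step 2: First visits.* Cover the first $t-1$ times by at most $12J$ windows of length $b$. Let $\Delta_j$ be the sum of $G(x)$ over the distinct states with $r_x<1$ seen in window $j$. Given the history at the first time of window $j-1$, its mean is at most $\frac32\sum_{x:r_x<1}G(x)q_x$, by (2). The first window has mean at most $\kappa$. Applying (4) to the odd and even windows separately gives
$$U(t)\lesssim E+\sum_{x\in\mathcal R}G(x)r_x.\tag{5}$$

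*Step 3: Second visits.* Fix one half, an integer $i\in\{1,2\}$, and weights $w_x\in[0,1]$ that are supported on $\mathcal R$ and known when the half begins. Suppose that each block visits each $x$ with $w_x>0$ at least $i$ times with conditional probability at least $q_x/4$. Let $V$ be the set of states visited at least $i$ times in some block of the half. We claim that, w.h.p.,
$$\sum_xw_xr_x\lesssim\sum_{x\in V}w_x+\kappa\iota.\tag{6}$$
Indeed, let $\Delta_j$ be the weight of the states that join $V$ in block $j$. Then $\sum_j\Delta_j=\sum_{x\in V}w_x$ and $\sum_j\bar\Delta_j\ge\frac14\sum_{x\notin V}w_xr_x$, so (4) gives (6).

Apply (6) with $i=1$ to the first half, with $w_x=G(x)r_x$ on $\mathcal R$. Let $V_1$ be the set of states of $\mathcal R$ seen in that half. Apply (6) again to the second half, with $w_x=G(x)\mathbb I\{x\in V_1\}$. Together these give
$$\sum_{x\in\mathcal R}G(x)r_x^2\lesssim\sum_{x\in V_1}G(x)r_x+\kappa\iota\lesssim E.\tag{7}$$

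Call $x$ *sticky* if the chain started at $x$ returns within $b$ steps with probability at least $1/2$. By (6) with $i=2$, the sticky states contribute $\lesssim E$ to the sum in (5). Every other state has $m_x\le2$, and hence $r_x\gtrsim\min\{1,t\underline\pi\}$. Using (7) for these states, or Cauchy–Schwarz and (7) for all states, we get
$$U(t)\lesssim E+\min\{\sqrt{gE},\ E/(t\underline\pi)\}.$$
By Lemma 1(b) and (3), we have both $E\lesssim h(t)$ and $E\lesssim D(t)+\iota+h(t)/(t\underline\pi)$. Since also $U(t)\le g$ and $\min\{g,E\}\le\sqrt{gE}$, the lemma follows. ∎

## B Technical Lemmas

We now assume the hypotheses of Theorem 1.

**Definition 1 (Corridor Chain).** A corridor chain has a hub $o$ and $R$ corridors of length $\ell\ge1$. Corridor $i$ has states $(i,j,a)$, with layer $j\in\{0,\dots,\ell\}$ and bit $a\in\{0,1\}$. All remaining states are leaves. The transitions are as follows.

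- The hub moves to each $(i,0,a)$ with probability $p_i/2$, to each leaf with probability $2\underline\pi$, and otherwise stays.
- A leaf moves to the hub.
- For $j<\ell$, the state $(i,j,a)$ moves to layer $j+1$, flipping its bit with probability $\theta_{ij}$. We call these states *inner*.
- The state $(i,\ell,a)$ moves to the hub with probability $1/v_i$, and otherwise to $(i,0,a)$. Here $v_i\ge1$ is an integer.

A corridor is *noisy* if all its $\theta_{ij}$ equal $1/2$. It is *frozen* if they are drawn independently and uniformly from $\{0,1\}$ before sampling begins. We put $p=\sum_ip_i$. The *entrance law* gives mass $p_i/(2p)$ to $(i,0,a)$.

**Lemma 3.** *Suppose that*
$$2(\ell+1)R<S,\qquad(\ell+1)\sum_ip_iv_i\le\tfrac14,\qquad\min_ip_iv_i\ge4\underline\pi,\qquad8(\ell+1)\max_iv_i\le\tfrac1\gamma.\tag{8}$$
*Then the chain is ergodic, with $\pi(o)\ge2/3$, $\min_x\pi(x)\ge\underline\pi$ and $\gamma_{\rm ps}\ge\gamma$. Moreover,*
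$$g\le1+\#\{(i,j):0<\theta_{ij}<1\}+\sum_{i:v_i>1}4/v_i.$$

*Proof.* The chain is irreducible and has a self-loop at the hub. The mean return time to the hub is at most $1+\frac14+2S\underline\pi\le\frac32$. A leaf has mass $2\underline\pi\,\pi(o)$, and a state of corridor $i$ has mass $\pi(o)p_iv_i/2$. Both are at least $\underline\pi$.

Stationarity gives $\pi(o)(1-P^s(o,o))\le1-\pi(o)$, so $P^s(o,o)\ge1/2$ for all $s$. From any state, the mean hitting time of $o$ is at most $\sigma=(\ell+1)\max_iv_i$. Hence $P^{2\sigma}(x,o)\ge1/4$ for all $x$. The matrix $(P^\star)^{2\sigma}P^{2\sigma}$ inherits this property, so its gap is at least $1/4$. Thus $\gamma_{\rm ps}\ge1/(8\sigma)\ge\gamma$. The bound on $g$ follows by summing over rows. ∎

An instance made of such chains lies in $\mathcal M$ if one chain has $g\le\Gamma/2$ and all others have $g\le\bar g/2$.

We will use the maximal inequality for reverse martingales: for exchangeable nonnegative variables $\xi_1,\xi_2,\dots$ and $y>0$,
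$$\mathbb P\Big(\sup_j\frac1j\sum_{i\le j}\xi_i>y\Big)\le\frac{\mathbb E\xi_1}y.\tag{9}$$

The next lemma prevents the learner from avoiding the corridors by stopping early.

**Lemma 4.** *Assume (8) and $v_i=1$ for all $i$, and start from the entrance law. With probability at least $0.99$, for every $T\ge1$, at least a fraction $\ell p/300$ of the first $T$ observations are inner.*

*Proof.* The cycles between successive corridor entries have i.i.d. lengths, with mean $1/(\pi(o)p)\le1.5/p$. By (9), with probability at least $0.99$, the first $j$ cycles last at most $150j/p$ for every $j$. If $T$ lies in cycle $j\ge2$, at least $(j-1)\ell\ge j\ell/2$ observations are inner. If it lies in the first cycle, $\min\{T,\ell\}$ observations are inner. ∎

Fix an algorithm and an integer $M\ge100n/K$. Under any prior on instances, Markov's inequality provides an index $k$ with
$$\mathbb P(T_k\le M)\ge0.99.\tag{10}$$
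This event, and the output on it, are determined by the first $M$ observations of chain $k$, the other trajectories, and the algorithm's randomness.

Given $\varepsilon>0$, call a set $I$ of corridors *unresolved at $T$* if, among the first $T$ observations,

- no corridor of $I$ has its layer 0 visited twice, and
- the inner states of $I$ have total frequency at least $8\varepsilon$.

**Lemma 5 (Change of Measure).** *Consider a chain whose corridors are all frozen, started in layer 0, and let $\mathcal I$ be a family of sets of corridors. Suppose that, with probability at least $0.9$, for every $T\le M$ some $I\in\mathcal I$ is unresolved at $T$. Then*
$$\mathbb P(L_n\ge\varepsilon)\ge\frac{0.89}{|\mathcal I|+1}$$
*on some instance consisting of $K$ such chains, in at most one of which a set $I\in\mathcal I$ has been made noisy.*

*Proof.* Let $\mathbb P_0$ draw $K$ frozen chains independently, and choose $k$ by (10). Let $\mathbb P_I$ make the corridors $I$ of chain $k$ noisy. Let $E_I$ be the event that $T_k\le M$ and $I$ is unresolved at $T_k$. Let $E_I'\subseteq E_I$ require in addition that the loss on the inner states of $I$, computed against the noisy rows, is at least $\varepsilon$.

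On $E_I$, each inner layer of $I$ has been left at most once, and its flip is a fair bit under both measures. Hence
$$\mathbb P_0(E_I')=\mathbb P_I(E_I')\le\mathbb P_I(L_n\ge\varepsilon).$$
A frozen row and a noisy row are at squared distance $1/2$. On $E_I$, the two matrices are therefore at distance at least $2\sqrt\varepsilon$ in the $\hat\pi_k$-weighted norm over the inner states of $I$. By the triangle inequality, $L_n\ge\varepsilon$ on $E_I\setminus E_I'$ under $\mathbb P_0$. It follows that
$$0.89\le\mathbb P_0\Big(\bigcup_IE_I\Big)\le\mathbb P_0(L_n\ge\varepsilon)+\sum_I\mathbb P_I(L_n\ge\varepsilon).$$
Each of these measures is a mixture of instances of the stated form. ∎

## C Proof of Theorem 1

Let $\eta$ be a small universal constant. It is chosen first, and $c,C$ are chosen afterwards. Constants hidden in $\lesssim$ may depend on $\eta$, but those in $O(\cdot)$ do not.

For $M>0$, write
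$$u=M\underline\pi,\qquad\psi(h)=\min\{\Gamma,\sqrt{\Gamma h},h/u\},\qquad\Phi(M)=\frac{\bar g+\psi(\bar g)+\psi(\tau)}M .$$
Since $\psi$ is subadditive, $\Phi(n/K)\ge\Lambda/n+\Psi_n$. Let $M$ be the least integer with $M\ge100n/K$ and $\Phi(M)\le1$. As $M^2\Phi(M)$ is nondecreasing,
$$\Phi(M)\gtrsim\min\{1,\Lambda/n+\Psi_n\}.$$
We have $M\ge400$, and each of $\bar g$, $\psi(\bar g)$ and $\psi(\tau)$ is at most $M$. Also $M\le\max\{\lceil100n/K\rceil,\lceil3\Gamma\rceil\}$, so $u\le101$ when $n\le K/\underline\pi$.

It suffices to force each of the three terms of $\Phi(M)$, up to a factor of order $\log^2S$.

### C.1 The term $\bar g/M$

Take $\ell=v_i=1$, $R=\lfloor\bar g/8\rfloor$ and $p_i=1/(8R)$, and start from the entrance law. In every chain let $\theta_{i0}=\frac12\pm\alpha$, with independent fair signs and $\alpha=\eta\sqrt{R/M}$. Then (8) holds and $g\le\bar g/2$. Choose $k$ by (10).

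Reveal the other chains, the algorithm's randomness, and the trajectory of chain $k$ through its first $M$ corridor passages. Call a corridor *ambiguous* if both of its signs have posterior probability at least $1/4$.

The corridor of the first passage is traversed at most $2M/R$ times in expectation. Its posterior log-odds therefore have mean absolute value
$$O\big(\alpha\sqrt{M/R}+\alpha^2M/R\big)=O(\eta).$$
So it is ambiguous with probability $1-O(\eta)$. The passages are exchangeable. By (9), with probability at least $0.99$, at least half of the first $j$ passages use ambiguous corridors, for every $j\le M$.

Combine this with Lemma 4 and (10). With probability at least $0.97$, we have $T_k\le M$, and the ambiguous inner states have total frequency $w\ge1/4800$.

Condition on revealed data for which this holds. At each ambiguous inner state the two possible rows are at distance $2\sqrt2\alpha$. The squared error there is thus at least $2\alpha^2$ with probability at least $1/4$. The total frequency of these states with such an error lies in $[0,w]$ and has mean at least $w/4$. It is therefore at least $w/8$ with probability at least $1/7$. Hence $L_n\gtrsim\bar g/M$ with probability at least $1/8$.

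### C.2 The term $\psi(\bar g)/M$: imitating collisions

Let $d=\lceil\log\Gamma\rceil$ and $\mu_0=\max\{8u,\ d^{-1}\sqrt{\bar g/\Gamma}\}$. Then
$$\psi(\bar g)/8\le\bar g/\mu_0\le d\,\psi(\bar g).$$
If $d\mu_0>\eta$, then $\psi(\bar g)\lesssim d\bar g$, and Section C.1 suffices. Assume that $d\mu_0\le\eta$, and put $R=\lfloor\eta\bar g/(d\mu_0)^2\rfloor$. We have
$$\frac{\bar g}{2\eta}\le R\le\eta\Gamma,\qquad\max\Big\{\frac{\eta\,\psi(\bar g)}{16d^2},\frac{\bar g}{2d}\Big\}\le R\mu_0\le\eta M.\tag{11}$$

*Step 1: Matching moments.* Let $\mu_j=j^2/(16d)$ for $1\le j\le d$, and let $\phi_1,\dots,\phi_d$ be the Lagrange basis polynomials of these nodes. Since $0<\mu_0<\mu_1$,
$$|\phi_j(\mu_0)|\le|\phi_j(0)|=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le2 .$$
Set $w_j=(\mu_0/\mu_j)^2\phi_j(\mu_0)$. Interpolating the polynomial $\mu^{s-2}$ gives
$$\mu_0^s=\sum_{j=1}^dw_j\mu_j^s\qquad(2\le s\le d+1).\tag{12}$$
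Summing the bound on $|\phi_j(\mu_0)|$ gives
$$W:=\sum_j|w_j|\le600(d\mu_0)^2,\qquad\sum_j|w_j|\mu_j\le60\eta\mu_0,\qquad\sum_j|w_j|\mu_j^2\le2\eta\mu_0.\tag{13}$$

*Step 2: Two priors.* Take $R$ corridors with $\ell=v_i=1$. Give each an independent type $j\in\{0,\dots,d\}$, with probabilities proportional to $1,|w_1|,\dots,|w_d|$. A corridor of type $j$ has *rate* $\mu_j$ and entry probability $\mu_j/(2M)$.

- In a *decoy*, the corridors of types $j\ge1$ with $w_j>0$ are noisy, and the others are frozen.
- In a *target*, these corridors are frozen, and the others are noisy.

Condition both priors on the event $\mathcal G$ that the corridors of nonzero type number at most $\bar g/4$ and have total rate at most $\sqrt\eta R\mu_0$. By (13) and Markov's inequality, $\mathbb P(\mathcal G)=1-O(\sqrt\eta)$.

On $\mathcal G$, the total rate $\Sigma$ of all corridors lies in $[R\mu_0/2,\,2R\mu_0]$. Condition (8) then follows from (11) and $\mu_0\ge8u$. A decoy has $g\le\bar g/2$, and a target has $g\le\Gamma/2$. Both start from the entrance law.

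*Step 3: Indistinguishability.* We show that the laws of the first $M$ observations under the two priors are within $0.05$ in total variation.

First start at the hub. Stamp the successive steps taken from the hub, including self-loops, with the points of a unit-rate Poisson process. Keep the excursions with stamps up to $2M$. Given the types, the numbers $N_i$ of entries into the corridors are independent Poisson variables, whose means are the rates.

The *record* of corridor $i$ consists of $N_i$ and, if $N_i\ge2$, whether the corridor is noisy. The path can be generated from the records, the leaf counts and the self-loop count, by a rule common to both priors. Indeed, the excursions come in uniformly random order, and a single passage has a fair flip in either kind of corridor. The leaf counts are independent of the rest and have a fixed law.

The self-loop count is $\mathrm{Poi}(\nu-\Sigma)$ for a fixed $\nu\ge3M/2$. Before conditioning on $\mathcal G$, (11) and (13) give $\mathbb E\Sigma\le2\eta M$ and $\operatorname{Var}\Sigma\le2\eta^2M$. Recall the Hellinger bound $\mathrm{TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|$. It shows that replacing the self-loop count by an independent $\mathrm{Poi}(\nu-\mathbb E\Sigma)$ variable costs $O(\eta)$. Then dropping the conditioning on $\mathcal G$ costs $O(\sqrt\eta)$, and makes the records i.i.d.

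The two laws of one record are at distance
$$\frac1{1+W}\sum_{r\ge2}\frac1{r!}\Big|e^{-\mu_0}\mu_0^r-\sum_{j=1}^dw_je^{-\mu_j}\mu_j^r\Big|\ \le\sum_{s\ge d+2}\frac{(2\mu_d)^s}{s!}\ \le\sum_{s\ge d+2}\Big(\frac e8\Big)^s\le e^{-d}.$$
The first inequality comes from expanding the exponentials and applying (12). All $R$ records are therefore within distance $Re^{-d}\le\eta$.

Finally, delete the part of the path before the first corridor entry. What remains starts from the entrance law. It has at least $M$ observations if that entry has stamp at most $M/2$ and there are at least $M$ stamps in $(M/2,2M]$. By (11) and Chebyshev's inequality, this fails with probability at most
$$e^{-\bar g/(16d)}+6/M\le0.02 .$$
The total distance is at most $0.04+O(\sqrt\eta)\le0.05$.

*Step 4: From testing to loss.* Let $\mathbb P_0$ draw $K$ independent decoys, and choose $k$ by (10). Let $\mathbb P_1$ replace chain $k$ by a target.

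Given the types, the entries of chain $k$ are i.i.d., and each has nonzero type with probability at most $2\sqrt\eta$. Apply (9) and Lemma 4. Under either measure, with probability at least $0.98$, the following holds at every $T$: the inner observations have frequency at least $p/300$, and at least three quarters of them have type 0.

Frozen rows have norm 1, and noisy rows have norm $1/\sqrt2$. Let $E$ be the event that $T_k\le M$ and at least half of the inner observations of chain $k$ are at states with $\|\widehat P_k(x,\cdot)\|_2\ge0.85$.

Suppose that the property above holds. Then at least a quarter of the inner observations have row error at least $0.14$, both on $\{T_k\le M\}\setminus E$ under $\mathbb P_0$ and on $E$ under $\mathbb P_1$. Step 3 gives $\mathbb P_0(E)\le\mathbb P_1(E)+0.05$. With $\varepsilon=0.14^2p_{\min}/1200$, where $p_{\min}=R\mu_0/(4M)\le p$, we obtain
$$\mathbb P_0(L_n\ge\varepsilon)+\mathbb P_1(L_n\ge\varepsilon)\ge0.99-0.05-0.04=0.9 .$$
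By (11), $\varepsilon\gtrsim\psi(\bar g)/(M\log^2S)$.

### C.3 The term $\psi(\tau)/M$ for $u\le\sqrt\eta/4$: long corridors

Take $v_i=1$, start from the entrance law, and set
$$\ell=\lfloor\eta\min\{\tau,\Gamma\}\rfloor,\qquad\mu=\max\{\sqrt{\ell/\Gamma},\,4u\},\qquad R=\lfloor\eta/\mu^2\rfloor,\qquad p_i=\mu/M .$$
Then $\ell\ge1$, $\mu^2\le\eta$, $R\ge1$ and $R\ell\le\eta\Gamma$. Since $\ell/\mu=\min\{\sqrt{\Gamma\ell},\ \ell/(4u)\}$, we also have
$$\psi(\tau)\lesssim R\ell\mu\le\eta\,\psi(\tau)\le\eta M .$$
Thus (8) holds. The frozen chain has $g\le1$, and the fully noisy chain has $g\le\Gamma/2$.

The probability that some corridor is entered twice within $M$ observations, counting the initial entry, is at most $\mu+R\mu^2/2\le0.01$. By Lemma 4, we may apply Lemma 5 with $\varepsilon=\ell p/2400$ and with $\mathcal I$ containing only the set of all corridors. Hence $L_n\gtrsim\psi(\tau)/M$ with probability at least $0.4$ on some instance.

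### C.4 The term $\psi(\tau)/M$ for $u>\sqrt\eta/4$: looping corridors

We may assume $\psi(\tau)\ge\bar g$, since otherwise Section C.1 suffices. In particular, $u\le\tau\le S$.

Let $t_j=\eta2^j/(4\underline\pi)$, and let $J$ be the least positive integer with $t_J\ge2M$. Then $2^J\asymp u$. Set
$$A=\Big\lceil\frac4\eta\log(100J)\Big\rceil,\qquad\ell=\Big\lfloor\eta\min\Big\{\psi(\tau),\frac\tau{A2^J}\Big\}\Big\rfloor .$$
Both $A$ and $J$ are $\lesssim\log S$. Since $\tau/u\ge\psi(\tau)\ge C\log^2S$, we have $\ell\ge1$ and $\ell\gtrsim\psi(\tau)/\log S$.

The corridors form groups $0,\dots,J$. Group 0 has one corridor, and the chain starts in its layer 0. Group $j\ge1$ has $A2^j$ corridors. Every corridor $i$ of group $j\ge0$ has
$$v_i=2^j,\qquad p_i=4\underline\pi\,2^{-j}=\eta/t_j .$$
Then $R\le A2^{J+1}$ and $R\ell\le2\eta\tau$, which gives (8). The frozen chain has $g\le1+4AJ\le\bar g/4$. Making one corridor noisy adds $\ell\le\eta\Gamma$, so that $g\le\Gamma/2$.

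Use Poisson stamps as in Section C.2. Call a corridor of group $j\ge1$ *good* if all of the following hold:

- It is entered exactly once with stamp in $[0,t_{j-1}]$.
- It is left after one lap on that occasion.
- It is not entered with stamp in $(t_{j-1},t_j]$.

These events are independent across corridors. Each corridor of group $j$ is good with probability $\frac\eta2e^{-\eta}2^{-j}\ge\eta2^{-j}/4$. So group $j$ has no good corridor with probability at most $e^{-A\eta/4}\le1/(100J)$.

Therefore, with probability at least $0.9$, every group $j\ge1$ has a good corridor, the initial corridor is not re-entered by stamp $t_0$, and there are at least $M$ stamps up to $t_J$.

On this event, fix $T\le M$. Let $s\le t_J$ be the stamp of the last observed step from the hub, with $s=0$ if there is none. If $s\le t_0$, select the initial corridor. If $t_{j-1}<s\le t_j$, select a good corridor of group $j$. The selected corridor has had its layer 0 visited exactly once, and its inner states have frequency at least $\ell/M$.

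Lemma 5, applied to the family of single corridors with $\varepsilon=\ell/(8M)$, gives an instance on which
$$L_n\gtrsim\frac{\psi(\tau)}{M\log S}\quad\text{with probability at least }\frac{0.89}{R+1}.$$
This probability is $\gtrsim1/\tau$. If $n\le K/\underline\pi$, then $u\le101$, so $R$ is bounded and the probability is at least a universal constant. This completes the proof of Theorem 1. ∎

## D Proofs of Theorems 2 and 3

If $Q=0$, then $n$ is bounded and both theorems follow from $L_n\le2$. Otherwise $Q\gtrsim n/\iota$. We work on the event, of probability at least $1-\delta/2$, that Lemmas 1 and 2 hold for all chains.

Chain 1 receives at least $n/2$ samples, so Lemma 1(a) gives $L_{1,n}\lesssim\iota^2\Lambda/n$. Fix $k\ge2$, and evaluate its statistics at $T_k$. Since $T_k\ge n/(8K)$ and $K\le\Lambda$, Lemma 1(a) gives
$$L_{k,n}\lesssim\iota\,U_k/T_k+\iota^2\Lambda/n.\tag{14}$$
Note that if a test has been charged fewer than $Q$ times when Step 2 ends, then every chain passes it at that moment.

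*Step 1: The tests $(D,z)$.* By Lemma 1(b), the number of charges to $(D,z)$ is at most
$$z\sum_j\max_{t\le n}D_j(t)\le C_1z\iota\Lambda$$
for a universal $C_1\ge1$. Taking the largest $z\in\mathcal Z$ with $C_1z\iota\Lambda<Q$ yields
$$D_k/T_k\le2C_1\iota\Lambda/Q\lesssim\iota^2\Lambda/n.\tag{15}$$
If there is no such $z$, then (15) holds because $D_k\le T_k$.

In the notation of Lemma 2, it follows that $h_k/T_k\lesssim\iota^3(\Lambda+K/\gamma)/n$. That lemma, together with $U_k\le g_k\le\Gamma$, gives
$$\frac{U_k}{T_k}\lesssim\frac{\iota^2\Lambda}n+\min\left\{\frac{K\Gamma}n,\ \sqrt{\frac{K\Gamma}n\cdot\frac{h_k}{T_k}},\ \frac K{n\underline\pi}\cdot\frac{h_k}{T_k}\right\}.$$
Let $\Psi_n'$ denote $\Psi_n$ with $1/\gamma$ in place of $\tau$. By (14),
$$L_{k,n}\lesssim\iota^3\Lambda/n+\iota^4\Psi_n'.\tag{16}$$

*Step 2: The tests $(F,z)$.* Put $\bar H=\sum_jH_j$. Along the infinite trajectory of chain $j$, the sum $\sum_tF_j(t)$ adds up, over all states, the time between the first and second visits. Its mean is $H_j$, by the mean return time formula.

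Chain $j$ charges the test $(F,z)$ at most
$$\xi_j=\min\{Q',\ \#\{t:F_j(t)\ge z\}\}$$
times. The $\xi_j$ are independent, lie in $[0,Q']$, and satisfy $\mathbb E\xi_j\le H_j/z$. For the smallest $z\in\mathcal Z$ with $z\ge4\bar H/Q$, Chernoff's bound gives
$$\mathbb P\Big(\sum_j\xi_j\ge Q\Big)\le\exp\Big(\frac{2\bar H}{zQ'}-\frac Q{Q'}\Big)\le\frac\delta2 .$$
Outside this event, either $T_k\ge Q'$ or $F_k\le z-1\le8\bar H/Q$. If no such $z$ exists, then $F_k\le n\le4\bar H/Q$.

If $T_k\ge Q'$, then $U_k/T_k\lesssim\iota^2\Lambda/n$. Otherwise we use $U_k\le U_{2,k}+F_k$, Lemma 1(b) and (15). In both cases, (14) gives
$$L_{k,n}\lesssim\iota^3\Lambda/n+\iota^2K\bar H/n^2.\tag{17}$$

If $1/\gamma\le S$, then $\Psi_n=\Psi_n'$. Otherwise $\tau=S\ge\Gamma$, so the second term of $\Psi_n$ is at least the first. The third is at least $K\bar H/n^2$, because $\bar H\le KS/\underline\pi$. In either case $\min\{\Psi_n',K\bar H/n^2\}\le\Psi_n$, and Theorem 2 follows from (16) and (17).

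*Step 3: The tests $(B,z)$.* If all chains are reversible, Lemma 1(c) lets us repeat the proof of (15) with $B$ in place of $D$. This gives $B_k/T_k\lesssim\iota^2\Lambda/n$. By Lemma 1(c) and (15), $U_k/T_k\lesssim\iota^2\Lambda/n$. Substituting into (14) proves Theorem 3. ∎
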